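# Learning stabilizer states efficiently from random Clifford bases needs nearly linearly many shots per basis, assuming low-noise LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing polynomial-time algorithms that learn stabilizer and $t$-doped stabilizer states from random Clifford measurements repeat each basis $\Omega(n)$ times, although one shot per basis is statistically sufficient. We show that this repetition is nearly optimal under assumptions on learning parity with noise (LPN). Let a random $n$-qubit stabilizer state be measured without noise in polynomially many independent, uniformly random Clifford bases, $k$ times in each. If LPN in dimension $m$ with noise rate $m^{-\gamma}$ is hard for a constant $\gamma\in(1/2,1)$, then for every $\epsilon>0$ and $k\le n^{\gamma-\epsilon}$ the data are computationally indistinguishable from those of the maximally mixed state. If that problem is subexponentially hard, and LPN with noise rate $\mathrm{polylog}(m)/m$ is also hard, the same holds up to $k=n/\mathrm{polylog}(n)$. Under these assumptions, the $O(n)$ shots per random basis used by Chia, Lai and Lin are optimal in this model up to a polylogarithmic factor, already for $t=0$.

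## 1 Introduction

Stabilizer states are a basic example of entangled states that can be learned in polynomial time. Bell measurements on pairs of copies identify an $n$-qubit stabilizer state from $O(n)$ copies [1]. Aaronson and Gottesman [2] showed that single-copy measurements suffice. Chia, Lai and Lin [3], and independently Grewal et al. [4], extended this to $t$-doped stabilizer states, which are prepared with at most $t=O(\log n)$ single-qubit non-Clifford gates.

The main step of [3] picks $O(n2^t)$ stabilizer bases at random and measures $300n$ copies in each. Gaussian elimination on the outcomes of one basis then finds the stabilizers that are diagonal in it. The algorithms of [2, 4], the shallow-circuit algorithm of Cho and Kim [5], and the stabilizer tester of Hinsche and Helsen [6] also repeat each random basis $\Omega(n)$ times.

There is no statistical reason for this repetition. With one shot per basis the data are the classical shadows of Huang, Kueng and Preskill [7]. From $O(n^2)$ such shots one can estimate the fidelities with all $2^{O(n^2)}$ stabilizer states, and so find the unknown state by exhaustive search. Repetition can also be avoided with adaptivity: Bittel et al. [8] learn stabilizer states in polynomial time with two shots in each adaptively chosen basis.

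The known lower bounds do not explain the repetition either. The $\Omega(n^2)$ bound for nonadaptive single-copy learning [9, 10] and the $\Omega(2^t)$ bound of [5] concern the total number of copies. Hardness under LPN is known when outcomes are noisy [11], and for computational-basis measurements of circuits with a $T$ gate [12]. Statistical query bounds [11, 13] do not cover Gaussian elimination. Hardness of learning general circuits from local shadows has been used as a cryptographic conjecture [14].

We therefore ask how many shots per random basis a polynomial-time learner needs. Our main theorem (Theorem 11) answers this up to a polylogarithmic factor, for independent uniformly random bases and under low-noise LPN assumptions. Hardness of LPN at noise rate $m^{-\gamma}$, with $1/2<\gamma<1$, rules out $n^{\gamma-\epsilon}$ shots. Subexponential hardness at such a rate, together with hardness at rate $\mathrm{polylog}(m)/m$, rules out $n/\mathrm{polylog}(n)$ shots. The state is pure, the outcomes are exact, and any polynomial number of bases is allowed. The data cannot even be distinguished from uniformly random outcomes.

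The proof has two parts. The first (Section 3) handles a small power of $n$ shots. Its difficulty is that exact outcomes obey exact algebraic constraints, whereas the reduction has only noisy equations. We describe a basis and its outcomes by one quadratic form and several linear forms over $\mathbb F_2$. We then show that the equivalence class of a typical such system contains a large Hamming ball with respect to a specially built spanning set. LPN errors placed along this set only change coordinates, so they leave the simulated distribution intact.

The second part (Section 4) amplifies few shots on few qubits to many shots on many qubits. Two outcomes in one basis differ by a random stabilizer of the state. Under LPN, almost all of these stabilizers may be drawn from a hidden subgroup without the learner noticing. Only a few shots per basis then carry information about the logical state encoded by that subgroup, and the first part applies to this small state.

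Several ingredients come from earlier work. Adding affine functions of the secret to LPN noise is due to Applebaum et al. [15]. Golowich, Moitra and Rohatgi [16] used it to produce weakly dependent noise of full support. The noise needed here has forbidden patterns, which is the setting of Arora and Ge [17]. Inner products of sparse noise vectors appear in Alekhnovich's cryptosystem [18]. Writing branching programs as matrices and randomizing over a group orbit follows Ishai and Kushilevitz [19]. Our hashing adapts that of Kautz and Singleton [20]. Replacing random vectors by noisy samples of a hidden subspace is an idea of Dodis, Kalai and Lovett [21].

## 2 Stabilizer formalism and LPN

Ignoring phases, the $n$-qubit Pauli operators form the symplectic space $\mathbb F_2^{2n}$. A *stabilizer basis* is the joint eigenbasis of a maximal commuting subspace $T$, called a Lagrangian. The Pauli operators permute this basis transitively, and $T$ is the kernel of the action. We use three standard facts.

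- **(F1)** A fixed nonidentity Pauli operator lies in a uniformly random $T$ with probability $1/(2^n+1)$.
- **(F2)** If a stabilizer state with stabilizer group $S$ is measured in a stabilizer basis, the outcome is uniform on a single $S$-orbit of that basis.
- **(F3)** Let $\phi$ be a stabilizer state with Lagrangian $T$. If $(\langle 0|^{\otimes(n-c)}\otimes I)|\phi\rangle\ne0$, then this vector is proportional to a stabilizer state $\bar\phi$ with Lagrangian $\{P: Z^y\otimes P\in T\text{ for some }y\}$.

Stabilizer states are stored as canonical tableaux. Simulating Clifford operations and measurements, and sampling uniform Clifford unitaries, take polynomial time [22, 23].

**Definition 1.** A *$k$-shot record* of a state $\rho$ is a list $(\phi_1,\dots,\phi_k)$ of the outcomes of measuring $k$ copies of $\rho$ in one uniformly random stabilizer basis. We write $\mathcal R_{n,k}$ for a sequence of independent records of one uniformly random $n$-qubit stabilizer state. We write $\mathcal U_{n,k}$ for a sequence of independent records of $I/2^n$.

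Each outcome is a basis state and so determines the basis. A record can be converted efficiently to and from a random Clifford circuit with $k$ measured bit strings. Applying a Clifford unitary $V$ to a record of $\rho$ gives a record of $V\rho V^\dagger$. Distances between distributions are total variation distances.

**Definition 2.** Let $s\in\mathbb F_2^m$ be uniform subject to $s_m=1$. An $\mathrm{LPN}(m,\eta)$ *sample* is obtained by drawing a bit $e$ with $\Pr\{e=1\}=\eta$, and then a uniform $v\in\mathbb F_2^m$ with $v\cdot s=e$. The problem is to distinguish independent samples with the same $s$ from uniform vectors.

LPN with noise rate $\eta(m)$ is *hard* if every circuit family of size $\mathrm{poly}(m)$ has advantage $m^{-\omega(1)}$. It is *subexponentially hard* if, for some $\epsilon>0$ and all large $m$, circuits of size $2^{m^\epsilon}$ have advantage at most $2^{-m^\epsilon}$.

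This is the usual decision problem, with the label written as the last coordinate. The number of samples is limited only by the circuit size. Noise rates below $m^{-1/2}$ go back to [18], and the rate $(\log m)^2/m$ is assumed hard in [24]. Our reductions are classical, so the results hold for classical or quantum circuits according to which version is assumed.

Let $\mathbf e$ be the last unit vector of $\mathbb F_2^m$, so that $\mathbf e\cdot s=1$. We first turn noisy linear equations into noisy quadratic equations.

**Lemma 3.** Let $v_i,v_i'$, for $0\le i\le3m$, be independent $\mathrm{LPN}(m,\eta)$ samples with secret $s$. Put
$$W=v_0\mathbf e^{\mathsf T}+\mathbf e\,v_0'^{\mathsf T}+\sum_{i=1}^{3m}v_iv_i'^{\mathsf T}.$$
Then $\delta=\Pr\{s^{\mathsf T}Ws=1\}\le2\eta+3m\eta^2$. Moreover, $W$ is $2^{-m}$-close to a matrix that is uniform given the value of $s^{\mathsf T}Ws$, where this value is $1$ with probability $\delta$. If the input vectors are uniform, then $W$ is $2^{-m}$-close to uniform.

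**Proof.** The bound on $\delta$ is a union bound. Consider the Fourier coefficient $\mathbb E(-1)^{\mathrm{tr}(Y^{\mathsf T}W)}$, and let $r$ be the rank of the bilinear form $Y$ on $s^\perp\times s^\perp$.

Suppose $r=0$. Averaging over $v_0$ and $v_0'$ gives zero unless $Y\mathbf e,\,Y^{\mathsf T}\mathbf e\in\{0,s\}$. Since $\mathbb F_2^m=s^\perp\oplus\langle\mathbf e\rangle$, these conditions force $Y\in\{0,ss^{\mathsf T}\}$.

Suppose $r\ge1$. Given their noise bits, $v_i$ and $v_i'$ are uniform on cosets of $s^\perp$, so $|\mathbb E(-1)^{v_i^{\mathsf T}Yv_i'}|\le2^{-r}$. There are at most $2^{4mr}$ matrices $Y$ with this value of $r$. The squares of all these coefficients therefore sum to at most $\sum_{r\ge1}2^{4mr-6mr}\le2^{1-2m}$.

The target distribution has the same coefficients at $0$ and $ss^{\mathsf T}$, and no others. Parseval's identity and the Cauchy–Schwarz inequality give the claimed distance. Uniform inputs are the case $\eta=1/2$, for which $\delta=1/2$. $\square$

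Next we label records by forms, following the description of stabilizer states in [25]. A *system* on $\mathbb F_2^n$ is a tuple $\xi=(q;L_1,\dots,L_\tau)$, where $q$ is a homogeneous quadratic polynomial and the $L_r$ are linear forms. Systems are added componentwise. Two systems are *equivalent* if an invertible linear substitution takes one to the other. The polar form of $q$ is $B_q(y,h)=q(y+h)+q(y)+q(h)$.

For a record, the linear forms are $(z_1,\dots,z_j,\ell,x_1,\dots,x_k)$. They are accompanied by strings $b=(b_1,\dots,b_k)$ with $b_l\in\mathbb F_2^j$. Put $z=(z_1,\dots,z_j)$ and
$$|\Phi_l\rangle=2^{j/2}\sum_{y:\,z(y)=b_l}\chi_l(y)|y\rangle,\qquad \chi_l(y)=\mathrm i^{\ell(y)}(-1)^{q(y)+x_l(y)},\tag{1}$$
where $\ell(y)\in\{0,1\}$. These phases satisfy
$$\chi_l(y+h)=\chi_l(y)\chi_l(h)(-1)^{B(y,h)},\qquad B=B_q+\ell\otimes\ell.\tag{2}$$

**Lemma 4.** Let $j(T)$ be the dimension of the $Z$-type part of $T$. For uniform $T$, we have $\Pr\{j(T)>w\}\le2^{-w}$ for every integer $w\ge0$.

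For fixed $j$, the function $\prod_l\langle\Phi_l|\rho|\Phi_l\rangle$ is a probability density for $(b,\xi)$ relative to the uniform distribution. Under it, $(q,z,\ell)$ is uniform. Conditioned on $z_1,\dots,z_j$ being linearly independent, the normalized vectors $\Phi_l$ are distributed as a record of $\rho$ conditioned on $j(T)=j$.

**Proof.** By (F1), $\mathbb E\,2^{j(T)}<2$, and Markov's inequality gives the tail bound. For every $(q,z,\ell)$, the average of $|\Phi_l\rangle\langle\Phi_l|$ over $(b_l,x_l)$ is $I$. This proves the claims about the density and its marginal.

Suppose the $z_i$ are independent. Then $\|\Phi_l\|^2=2^n$. As $(b_l,x_l)$ varies, $\Phi_l$ runs $2^j$ times, up to sign, through an orthogonal basis. By (2), its Lagrangian is
$$\{X^hZ^{B(h,\cdot)+z'}:\ h\in\ker z,\ z'\in\mathrm{span}(z_1,\dots,z_j)\}.$$
Lagrangians with this $Z$-type part correspond bijectively to symmetric bilinear forms on $\ker z$. The form $B$ is uniform among symmetric forms, because $\ell$ supplies its diagonal and $B_q$ is a uniform alternating form. Hence the basis is uniform given $j$. Summing the density over the $2^j$ labels of a basis vector gives the Born rule. $\square$

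## 3 Pseudorandomness with few shots per basis

We begin with an invertible matrix that depends affinely on a set of errors, and whose inverse separates those errors from one another. Each error has a name $\nu\in\{0,1\}^w$ and comes in $K$ versions.

**Lemma 5.** For every $w\ge2$ there are an odd prime $K$ and an integer $g$, both at most $\mathrm{poly}(w)$, with the following property. There are a matrix $H_\emptyset\in\mathbb F_2^{g\times g}$ and, for each index $i=(\nu,\kappa)\in\{0,1\}^w\times\mathbb F_K$, vectors $a_i,a_i'\in\mathbb F_2^g$ and a matrix $A_i\in\mathbb F_2^{g\times g}$, each computable in time $\mathrm{poly}(w)$, such that:

a) For every $\nu$, the sums of $a_{\nu,\kappa}$, of $a'_{\nu,\kappa}$ and of $A_{\nu,\kappa}$ over $\kappa\in\mathbb F_K$ are zero.

b) For every set $J$ of at most $w$ indices, $H_J=H_\emptyset+\sum_{i\in J}A_i$ is invertible, and
$$a_i'^{\mathsf T}H_J^{-1}a_{i'}=\delta_{ii'}\qquad\text{for all }i,i'\in J.$$

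**Proof.** Choose a prime $w^3<K\le2w^3$. Let $P_\nu\in\mathbb F_K[h]$ be the polynomial of degree less than $w$ with coefficient vector $\nu$. Consider binary vectors with positions in $\mathbb F_K^3$. *Block* $h$ consists of the positions with first coordinate $h$. Let $\theta_{\nu,\kappa}$ have ones exactly at the positions
$$\big(h,\ P_\nu(h),\ (h-\kappa)^2\big),\qquad h\ne\kappa.$$
In block $h$, the contributions of $\kappa$ and $2h-\kappa$ cancel. Hence
$$\sum_\kappa\theta_{\nu,\kappa}=0.\tag{3}$$

Two vectors with different names share a one in fewer than $w$ blocks. Two versions $\kappa\ne\kappa'$ of one name share a one only in the block with $2h=\kappa+\kappa'$. Each vector is zero in just one block. If $|J|\le w$, these exceptions affect at most $w+w\binom w2<K$ blocks.

So there is a block in which the $\theta_i$ with $i\in J$ are distinct unit vectors. Such blocks are exactly those in which $\theta_J=\sum_{i\in J}\theta_i$ attains its maximum block weight, namely $|J|$. Let $G(\theta)$ be the diagonal projector onto the first block of maximum weight of $\theta$. Then
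$$\theta_i^{\mathsf T}G(\theta_J)\theta_{i'}=\delta_{ii'}\qquad\text{for }i,i'\in J.\tag{4}$$

Each diagonal entry of $G(\theta)$ is computed by a deterministic acyclic branching program of size $\mathrm{poly}(K)$. The program reads $\theta$ in order. It stores the weight of the current block, the largest weight so far, and the first block attaining that weight. Take the disjoint union of one such program for each position, and let $g$ be the total number of nodes.

A node that reads the bit $\theta(\pi)$ has outgoing edges labelled $\theta(\pi)$ and $1+\theta(\pi)$. Let $N(\theta)$ be the labelled adjacency matrix, with columns indexed by the sources of edges. It is nilpotent and affine in $\theta$. The matrix $(I+N(\theta))^{-1}=\sum_{l\ge0}N(\theta)^l$ counts paths modulo two. Let $E$ and $E'$ send each position to the start node and the accepting node of its program, respectively. Then
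$$E'^{\mathsf T}(I+N(\theta))^{-1}E=G(\theta).$$
Set $H_\emptyset=I+N(0)$, $A_i=N(\theta_i)+N(0)$, $a_i=E\theta_i$ and $a_i'=E'\theta_i$. Now (3) gives a), and (4) gives b). $\square$

Call a system on $\mathbb F_2^d$ *regular* if its linear forms are linearly independent and $\mathrm{rank}\,B_q\ge d/2$. The next lemma places a Hamming ball inside the equivalence class of any regular system.

**Lemma 6.** There is an integer constant $C\ge2$ such that the following holds for all large $w$, with $d=w^C$ and $\tau\le3w$. Given a regular system $\xi=(q;L_1,\dots,L_\tau)$ on $\mathbb F_2^d$, one can compute in time $\mathrm{poly}(w)$ systems $\zeta_1,\dots,\zeta_R$, called *directions*, each marked *linear* or *quadratic*, such that:

a) The quadratic directions have all their linear forms zero, and they span all quadratic forms. The $\tau$-tuples of linear forms of the linear directions span all such tuples.

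b) For every $J$ with $|J|\le w$, the system $\xi+\sum_{i\in J}\zeta_i$ is equivalent to $\xi$.

**Proof.** *Coordinates.* Take $K$ and $g$ from Lemma 5. Let $\sigma,\sigma'$ range over $\mathbb Z_{2w+1}$, whose elements we call *stages*. Put $h_0=\tau(2w+1)+g(2w+1)^2$. Choose $C$ so that $2h_0\le d/2-2\tau-2$.

On the common kernel of the $L_r$, the form $B_q$ has rank at least $d/2-2\tau$. By Dickson's theorem [26, Ch. 15], a quadratic form of polar rank $2h$ splits off $h-1$ products of two variables, through an efficiently computable change of coordinates. Thus the common kernel contains a subspace of dimension $2h_0$ on which $q$ is a sum of $h_0$ such products.

The form $B_q$ is nondegenerate on this subspace. So $\mathbb F_2^d$ is the direct sum of the subspace and its $B_q$-orthogonal complement. Choose coordinates $u$ on the complement that begin with the $L_r$. Then
$$q=q_0(u)+\sum_{r,\sigma}f_{r\sigma}f'_{r\sigma}+\sum_{\sigma,\sigma'}\mathbf y_{\sigma\sigma'}^{\mathsf T}H_\emptyset\,\mathbf x_{\sigma\sigma'},\tag{5}$$
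and $L_r=u_r$. Here $f_{r\sigma}$ and $f'_{r\sigma}$ are single variables, and each $\mathbf x_{\sigma\sigma'}$ and $\mathbf y_{\sigma\sigma'}$ is a vector of $g$ variables. The invertible matrix $H_\emptyset$ has been introduced by a change of the $\mathbf x$ coordinates.

Now substitute $u_r\mapsto u_r+\sum_\sigma f_{r\sigma}$ for $r\le\tau$. This changes $q_0$ by $\sum f_{r\sigma}\Lambda_{r\sigma}$, for some linear forms $\Lambda_{r\sigma}$ in $u$ and $f$. The substitution $f'_{r\sigma}\mapsto f'_{r\sigma}+\Lambda_{r\sigma}$ cancels that change. We may therefore assume that $\xi$ is given by (5) and
$$L_r=u_r+\sum_\sigma f_{r\sigma}.$$

Give stage $\sigma$ to $f_{r\sigma}$ and to the entries of $\mathbf x_{\sigma\sigma'}$. Give stage $\sigma'$ to the entries of $\mathbf y_{\sigma\sigma'}$, and stage $0$ to all other variables. For a variable $\alpha$, let $\alpha^+$ be its stage plus one.

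*Directions.* For each $r$ and each variable $\alpha$, one linear direction adds $\alpha$ to $L_r$ and adds $\alpha f'_{r\alpha^+}$ to $q$.

Give each monomial $\alpha\beta$, including squares, a fixed order of its factors and a distinct name $\nu\in\{0,1\}^w$. This is possible because $d^2\le2^w$ for large $w$. For each $i=(\nu,\kappa)$, one quadratic direction adds to $q$ the form
$$\alpha\beta+\alpha\,a_i^{\mathsf T}\mathbf y+\beta\,a_i'^{\mathsf T}\mathbf x+\mathbf y^{\mathsf T}A_i\mathbf x,\tag{6}$$
where $(\mathbf x,\mathbf y)$ is the pair with subscript $(\alpha^+,\beta^+)$.

Since $K$ is odd, Lemma 5a) shows that the sum of (6) over $\kappa$ is $\alpha\beta$. This proves a).

*Equivalence.* Let $|J|\le w$. Let $\lambda_{r\sigma}$ be the sum of the variables $\alpha$ with $\alpha^+=\sigma$ for which the linear direction $(r,\alpha)$ belongs to $J$. The linear directions in $J$ have exactly the effect, on both $q$ and the $L_r$, of
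$$f_{r\sigma}\mapsto f_{r\sigma}+\lambda_{r\sigma}.\tag{7}$$

Next fix a pair $(\mathbf x,\mathbf y)$. Let $J'$ consist of the quadratic directions in $J$ that use it, with monomials $\alpha_i\beta_i$. Put $\lambda=\sum_{i\in J'}\alpha_ia_i$ and $\mu=\sum_{i\in J'}\beta_ia_i'$. Lemma 5b) gives $\mu^{\mathsf T}H_{J'}^{-1}\lambda=\sum_{i\in J'}\alpha_i\beta_i$. Adding these directions therefore turns $\mathbf y^{\mathsf T}H_\emptyset\mathbf x$ into
$$\mathbf y^{\mathsf T}H_{J'}\mathbf x+\mathbf y^{\mathsf T}\lambda+\mu^{\mathsf T}\mathbf x+\mu^{\mathsf T}H_{J'}^{-1}\lambda=(\mathbf y+H_{J'}^{-\mathsf T}\mu)^{\mathsf T}(H_{J'}\mathbf x+\lambda).$$
This is the effect of
$$\mathbf x\mapsto H_\emptyset^{-1}(H_{J'}\mathbf x+\lambda),\qquad\mathbf y\mapsto\mathbf y+H_{J'}^{-\mathsf T}\mu.\tag{8}$$

Thus $\xi+\sum_{i\in J}\zeta_i$ is obtained from $\xi$ by making all the substitutions (7) and (8) simultaneously. The variables of stage $\sigma$ are sent to an invertible combination of themselves, plus a combination of variables of stage $\sigma-1$. The second part is nonzero for at most $2w$ stages, so it vanishes for some stage. Listing the stages cyclically from that one makes the substitution block triangular with invertible diagonal blocks. Hence it is invertible. $\square$

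We can now simulate exact measurement data from noisy equations.

**Theorem 7.** For every $\gamma\in(1/2,1)$ there are $\epsilon_0>0$ and a randomized classical algorithm with the following property. Let $n$ be large, $m=\lfloor\sqrt n\rfloor$ and $w=\lfloor n^{\epsilon_0}\rfloor$. For any $M$, the algorithm reads vectors in $\mathbb F_2^m$ and outputs $M$ records in time $M\,\mathrm{poly}(n)$. On $\mathrm{LPN}(m,m^{-\gamma})$ samples, its output is $O(M2^{-w})$-close to $\mathcal R_{n,w}$. On uniform vectors, its output is $O(M2^{-w})$-close to $\mathcal U_{n,w}$.

**Proof.** Let $d=w^C$, and let $R\le\mathrm{poly}(w)$ bound the number of directions in Lemma 6. The LPN samples and the matrices of Lemma 3 both have noise rate at most $\delta_0=5m^{1-2\gamma}$. Choose $\epsilon_0$ so small that, for large $n$,
$$dm\le n,\qquad R\delta_0\le1/2,\qquad R2^{-m}\le2^{-w}.$$

*The state.* Define $D:\mathbb F_2^d\to\mathbb F_2^n$ by $Du=(u_1s,\dots,u_ds,0,\dots,0)$. Consider the stabilizer state
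$$|\psi_s\rangle=2^{-d/2}\sum_u|Du\rangle.$$
Let $F_b(\xi)$ be the density of Lemma 4 for $w$ shots of the $d$-qubit state $|+\rangle^{\otimes d}$. It is constant on equivalence classes of systems, since invertible linear maps fix this state.

By (1), the density of $(b,\Xi)$ for $\psi_s$ is $F_b(\Xi\circ D)$. The restriction map $\Xi\mapsto\Xi\circ D$ is linear and surjective. To sample labels for $\psi_s$, it therefore suffices to draw $(b,\xi)$ with density $F_b(\xi)$, and then a uniform $\Xi$ with $\Xi\circ D=\xi$.

*Arrays.* Split the first $dm$ coordinates of $\mathbb F_2^n$ into blocks $y_1,\dots,y_d\in\mathbb F_2^m$. On these coordinates, write each linear form as $\sum_\alpha v_\alpha\cdot y_\alpha$ and the quadratic form as $\sum_{\alpha\le\beta}y_\alpha^{\mathsf T}W_{\alpha\beta}y_\beta$. Call the collection of these vectors and matrices an *array*. Its restriction along $D$ has coefficients $v_\alpha\cdot s$ and $s^{\mathsf T}W_{\alpha\beta}s$. A uniform array with restriction $\xi$, completed by uniform coefficients on all terms involving the remaining coordinates, gives the required $\Xi$.

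For a system $\zeta$ on $\mathbb F_2^d$, let $\zeta\otimes v$ be the array that replaces each nonzero linear coefficient by $v$ and each nonzero quadratic coefficient by $v\mathbf e^{\mathsf T}$. Its restriction is $(v\cdot s)\zeta$. For a quadratic direction $\zeta$, let $\zeta\otimes W$ replace each nonzero coefficient by $W$. Its restriction is $(s^{\mathsf T}Ws)\zeta$.

> **Algorithm 1: Simulating one record**
>
> 1) Draw $j=j(T)$ for a uniform $n$-qubit Lagrangian $T$. Abort if $j>w$.
> 2) Draw $(b,\xi)$ with density $F_b(\xi)$, by choosing $(q,z,\ell)$ uniformly and simulating the measurements on $|+\rangle^{\otimes d}$. Abort if $\xi$ is not regular.
> 3) Compute the directions $\zeta_i$ of Lemma 6. Apply one uniformly random invertible substitution to $\xi$ and to all the $\zeta_i$.
> 4) Using fresh input vectors $v_i$ and fresh matrices $W_i$ from Lemma 3, form the array
> $$\xi\otimes\mathbf e+\sum_{i\text{ linear}}\zeta_i\otimes v_i+\sum_{i\text{ quadratic}}\zeta_i\otimes W_i.$$
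> 5) Complete the array to a system $\Xi$ on $\mathbb F_2^n$. Abort if its forms $z_i$ are dependent. Otherwise output the states (1) labelled by $(b,\Xi)$.

*Regularity.* A fixed nonzero vector lies in the radical of the uniform alternating form $B_q$ with probability $2^{1-d}$. The radical thus has expected size less than $3$, and $\mathrm{rank}\,B_q<d/2$ has probability at most $3\cdot2^{-d/2}$. The forms $z_1,\dots,z_j,\ell$ are dependent with probability at most $2^{j+1-d}$.

Suppose neither event occurs. The form $B$ in (2) has rank at least $d/2-1-2j$ on $\ker z$. Its radical there has at most $2^{d/2+j+1}$ elements. Expanding the square and using (2) gives
$$|\langle+|^{\otimes d}|\Phi_l\rangle|^2=2^{j-d}\sum_{h\in\ker z}\chi_l(h)\sum_{y:\,z(y)=b_l}(-1)^{B(y,h)}\le2^{d/2+j+1},$$
because the inner sum vanishes unless $h$ is in that radical.

Consequently, given the basis and the earlier shots, each value of $x_l$ has probability at most $2^{j+1-d/2}$. There are $\tau=j+1+w\le3w$ linear forms. Some $x_l$ lies in the span of the earlier forms with probability at most $w2^{\tau+j+1-d/2}$. Together with Lemma 4, this shows that Steps 1 and 2 abort with probability $O(2^{-w})$.

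*LPN inputs.* Replace the $W_i$ by the ideal matrices of Lemma 3, at a cost of $R2^{-m}$. Let $J$ be the set of directions whose noise bit is one. It is independent of Steps 1–3, once their choice of $j$ is fixed, and
$$\Pr\{|J|>w\}\le(R\delta_0)^{w+1}\le2^{-w}.$$

The array has restriction $\xi+\sum_{i\in J}\zeta_i$. Given $J$ and Steps 1–3, it is uniform among arrays with this restriction. Indeed, by Lemma 6a), the $v_i$ make its vectors uniform subject to their inner products with $s$. Given the $v_i$, the $W_i$ make its matrices uniform subject to their values at $(s,s)$.

If $|J|\le w$, then Lemma 6b) and the random substitution in Step 3 make the restriction uniform on the equivalence class of $\xi$. Since $F_b$ is constant on that class, the restriction has the correct joint distribution with $b$. By Lemma 4, the output is $O(2^{-w})$-close to a record of $\psi_s$.

*Uniform inputs.* By Lemmas 3 and 6a), the array is $R2^{-m}$-close to uniform given Steps 1–3. When the $z_i$ in Step 2 are independent, $b$ is uniform. The density of Lemma 4 for $I/2^n$ equals one whenever the $z_i$ are independent. Hence the output is $O(2^{-w})$-close to a record of $I/2^n$.

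Finally, run Algorithm 1 independently $M$ times and apply one uniformly random Clifford unitary to all the records. This makes $\psi_s$ a uniformly random stabilizer state and fixes $I/2^n$. $\square$

## 4 Pseudorandomness with nearly linearly many shots per basis

The amplification uses two lemmas. The first hides a subspace.

**Lemma 8.** Let $m=\lfloor n/c\rfloor$, $\eta\le1/2$, and
$$p=\frac{1-(1-\eta)^c}{1-2^{-c}}\le2c\eta.$$
There is an efficient transformation that takes uniform vectors in $\mathbb F_2^m$ to uniform vectors in $\mathbb F_2^n$, and takes $\mathrm{LPN}(m,\eta)$ samples to the following distribution. A subspace of $\mathbb F_2^n$ of codimension $c$ is chosen uniformly, once. Each output is independently uniform on $\mathbb F_2^n$ with probability $p$, and uniform on the subspace otherwise.

**Proof.** Arrange $c$ samples as the rows of a matrix, and multiply it on the left by a fresh uniform element of $\mathrm{GL}_c(\mathbb F_2)$. The resulting matrix $V$ is uniform given $Vs$. The vector $Vs$ is zero with probability $(1-\eta)^c$, and is otherwise uniform among nonzero vectors. Pad $V$ with uniform bits to length $n$. This gives the stated mixture for the subspace defined by $Vs=0$. Apply one uniformly random invertible map to all outputs. Every step preserves the uniform distribution. $\square$

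The second lemma adds qubits in the state $|0\rangle$ to a single shot.

**Lemma 9.** There is an efficient randomized map that lifts a $c$-qubit stabilizer state $\varphi$ to an $n$-qubit stabilizer state $\phi$ with $\bar\phi=\varphi$, in the notation of (F3). For every $c$-qubit state $\rho$, it takes a one-shot record of $\rho$ to a one-shot record of $|0\rangle\langle0|^{\otimes(n-c)}\otimes\rho$.

**Proof.** Draw a one-shot record $\phi'$ of $|0\rangle\langle0|^{\otimes(n-c)}\otimes I/2^c$. Choose a Clifford unitary $V$ with $V\bar\phi'=\varphi$, depending only on these two states. Output $\phi=(I\otimes V)\phi'$.

Write $N(\phi)=\|(\langle0|^{\otimes(n-c)}\otimes I)|\phi\rangle\|^2$. Relative to the uniform distribution on stabilizer states, $\phi'$ has density $2^{n-c}N(\phi')$. This density is invariant under Clifford unitaries on the last $c$ qubits. So $\bar\phi'$ is uniform, and $\phi$ is distributed as $\phi'$ conditioned on $\bar\phi'=\varphi$.

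If $\varphi$ has density $2^c\langle\varphi|\rho|\varphi\rangle$, then $\phi$ has density
$$2^nN(\phi)\langle\bar\phi|\rho|\bar\phi\rangle=2^n\langle\phi|\big(|0\rangle\langle0|^{\otimes(n-c)}\otimes\rho\big)|\phi\rangle.\qquad\square$$

From now on, *indistinguishable* means that every circuit family of size $\mathrm{poly}(n)$ has advantage $n^{-\omega(1)}$. Such a circuit may read any polynomial number of records or samples.

**Theorem 10.** Let $c,w\le n$ be functions of $n$ that are both $\omega(\log n)$, and let $\eta=\eta(n)$. Suppose that

a) $\mathcal R_{c,w}$ and $\mathcal U_{c,w}$ are indistinguishable, and

b) $\mathrm{LPN}(\lfloor n/c\rfloor,\eta)$ samples are indistinguishable from uniform vectors.

Then $\mathcal R_{n,k}$ and $\mathcal U_{n,k}$ are indistinguishable for every $k\le\min\{n,\,1/(4c\eta)\}$.

**Proof.** Fix a polynomial number $M$ of records. For $0\le r\le k$, let $\mathcal H_r$ be $\mathcal R_{n,k}$ with every shot after the $r$-th replaced by an independent uniform element of its basis. Then $\mathcal H_k=\mathcal R_{n,k}$ and $\mathcal H_0=\mathcal U_{n,k}$. It suffices to show that $\mathcal H_r$ and $\mathcal H_{r-1}$ are indistinguishable for every choice of $r=r(n)$.

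The shots after the $r$-th can be generated from the basis, so we omit them. We are left with two experiments on $r$ shots. The last shot is *genuine* in one and *uniform* in the other.

*The case $r=1$.* Apply Lemma 9 to the first shot of each record of $\mathcal R_{c,w}$ or $\mathcal U_{c,w}$. Then apply one uniformly random $n$-qubit Clifford unitary to all the results. The first input gives the genuine experiment.

Before the final unitary, the second input gives shots of the maximally mixed code state of $S_0=\langle Z_1,\dots,Z_{n-c}\rangle$. Such a shot is uniform in its basis whenever $T\cap S_0=\{I\}$. By (F1), this fails with probability at most $2^{-c}$. Assumption a) finishes this case.

*Thinning, for $r\ge2$.* Let $\psi$ be the unknown state and $S$ its stabilizer group. By (F2), the middle shots can be generated as
$$\phi_l=P_l\phi_1,\qquad 2\le l<r,$$
with independent uniform $P_l\in S$.

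Define a *thinned* version of each experiment as follows. Choose a uniform subgroup $S'\subset S$ of index $2^c$, once for all records. Draw each $P_l$ uniformly from $S$ with probability $p$, and uniformly from $S'$ otherwise, with $p$ as in Lemma 8. The first and last shots are unchanged.

Each experiment is indistinguishable from its thinned version. To see this, a reduction chooses $\psi$ itself and identifies $S$ with $\mathbb F_2^n$. It generates the first and last shots directly, and takes the $P_l$ from Lemma 8. Uniform inputs give the original experiment, and LPN inputs give the thinned one. So assumption b) applies.

*Comparing the thinned experiments.* Consider $\mathcal R_{c,w}$, with unknown state $\psi_0$, and its variant in which the last shot of each record is uniform. The variant is obtained by an efficient map that fixes $\mathcal U_{c,w}$. By a), both are indistinguishable from $\mathcal U_{c,w}$, and hence from each other. We use them to simulate the two thinned experiments.

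Given a record $(\varphi_1,\dots,\varphi_w)$, lift $\varphi_1$ to $\phi_1$ by Lemma 9. Find Pauli operators $Q_i$ with $\varphi_i=Q_i\varphi_1$. For each $2\le l\le r$, output
$$\phi_l=(Z^{y_l}\otimes Q)\phi_1,$$
where $y_l\in\mathbb F_2^{n-c}$ is fresh and uniform, and $Q$ is chosen as follows.

- If $l<r$, then with probability $p$ take the next unused operator among $Q_2,\dots,Q_{w-1}$. Otherwise take $Q=I$.
- If $l=r$, take $Q=Q_w$.

Since $kp\le1/2$, the supply of operators runs out with probability at most $(kp)^{w-1}\le2^{1-w}$.

Each $Q_i$ is determined only modulo the Lagrangian of $\varphi_1$. By (F3), changing it by an element of that Lagrangian amounts to shifting $y_l$, which does not change the output distribution. By (F2), we may therefore regard the operators $Q_i$ of genuine shots as independent uniform stabilizers of $\psi_0$, independent of $\phi_1$. Then $Z^{y_l}\otimes Q_i$ is a uniform stabilizer of $|0\rangle^{\otimes(n-c)}\otimes\psi_0$, while $Z^{y_l}\otimes I$ is uniform in $S_0$.

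If the last input shot is uniform, we may regard $Q_w$ as a uniform Pauli operator. Then $Z^{y_r}\otimes Q_w$ is uniform in the symplectic complement $S_0^\perp$. It moves $\phi_1$ to a uniform element of its basis provided that $S_0^\perp+T=\mathbb F_2^{2n}$, or equivalently $S_0\cap T=\{I\}$. The Lagrangian $T$ of $\phi_1$ is uniform, so this fails with probability at most $2^{-c}$.

Finally, apply one uniformly random Clifford unitary to all records. The Clifford group is transitive on pairs consisting of a stabilizer state and a subgroup of index $2^c$ of its stabilizer group. So the resulting pair $(\psi,S')$ is uniform. We have simulated both thinned experiments to within $M(2^{1-w}+2^{-c})=n^{-\omega(1)}$, and they are therefore indistinguishable. $\square$

We now combine the two parts.

**Theorem 11.** Let $\gamma\in(1/2,1)$ be a constant. In each of the following cases, no circuit family of size $\mathrm{poly}(n)$ distinguishes $\mathcal R_{n,k}$ from $\mathcal U_{n,k}$ with nonnegligible advantage.

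a) LPN with noise rate $m^{-\gamma}$ is hard, and $k\le n^{\gamma-\epsilon}$ for a constant $\epsilon\in(0,\gamma)$.

b) LPN with noise rate $m^{-\gamma}$ is subexponentially hard, LPN with noise rate $(\log m)^{C_1}/m$ is hard for some constant $C_1$, and $k\le n/(\log n)^{C_2}$. Here $C_2$ depends only on the constants in these assumptions.

**Proof.** In both cases we apply Theorem 7 on $c$ qubits, with $w=\lfloor c^{\epsilon_0}\rfloor$, and then Theorem 10.

For a), take $c=\lceil n^{\epsilon/2}\rceil$. Both LPN dimensions, $\lfloor\sqrt c\rfloor$ and $\lfloor n/c\rfloor$, are $n^{\Omega(1)}$. So both hypotheses of Theorem 10 hold, with $\eta=\lfloor n/c\rfloor^{-\gamma}$. For large $n$,
$$\frac1{4c\eta}=\Omega\big(n^{\gamma-(1+\gamma)\epsilon/2}\big)\ge n^{\gamma-\epsilon}.$$

For b), let $\epsilon$ be the exponent of subexponential hardness. Take $c=\lceil(\log n)^{C_0}\rceil$, with $C_0$ large enough that $\lfloor\sqrt c\rfloor^\epsilon$ and $w$ are both at least $(\log n)^2$. By Theorem 7, a circuit of size $\mathrm{poly}(n)$ distinguishes $\mathcal R_{c,w}$ from $\mathcal U_{c,w}$ with advantage at most $\mathrm{poly}(n)\,2^{-(\log n)^2}$. This is the first hypothesis of Theorem 10.

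The second hypothesis holds with $m=\lfloor n/c\rfloor$ and $\eta=(\log m)^{C_1}/m$. For large $n$,
$$\frac1{4c\eta}\ge\frac{n}{8c^2(\log n)^{C_1}}\ge\frac n{(\log n)^{2C_0+C_1+1}}.\qquad\square$$

For learning, we use the output format of [3]: a Clifford circuit applied to $|0\cdots0\rangle$ tensored with an explicit vector on $O(\log n)$ qubits. This includes stabilizer tableaux.

**Corollary 12.** In either case of Theorem 11, no polynomial-time algorithm whose data are $k$-shot records can do the following.

a) Given records of a uniformly random stabilizer state $\psi$, output a state $\hat\psi$ in the above format that satisfies $|\langle\hat\psi|\psi\rangle|^2\ge1/\mathrm{poly}(n)$ with probability at least $1/\mathrm{poly}(n)$.

b) Distinguish a uniformly random stabilizer state from a Haar-random state with nonnegligible advantage.

In particular, for every $t\ge0$, no such algorithm learns all $t$-doped stabilizer states in this format.

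**Proof.** For a one-shot record $\phi$ of $\rho$, the quantity $(2^n+1)|\langle\phi|\hat\psi\rangle|^2-1$ has mean $\langle\hat\psi|\rho|\hat\psi\rangle$ and variance $O(1)$ [7]. For the stated format it can be computed in polynomial time. Run the learner and average this quantity over polynomially many unused records. Under $\mathcal U_{n,k}$ the mean is $2^{-n}$, whatever $\hat\psi$ is. Under $\mathcal R_{n,k}$ it is inverse polynomial whenever the learner succeeds. Chebyshev's inequality then gives a distinguisher, contradicting Theorem 11. This proves a).

Single-copy measurements on $N$ copies distinguish a Haar-random state from $I/2^n$ with advantage $O(N^2/2^n)$ [27]. So b) also follows from Theorem 11.

The last claim holds because stabilizer states are $t$-doped for every $t\ge0$. $\square$

## 5 Discussion

For independent uniformly random Clifford bases, one shot per basis suffices statistically [7], and $O(n)$ shots per basis suffice in polynomial time [2, 3]. Under the assumptions of Theorem 11b), polynomial time requires $n/\mathrm{polylog}(n)$ shots per basis. Using more bases does not compensate, as long as their number is polynomial. The same limit applies to stabilizer testers that use only such data.

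The theorem depends on how the bases are chosen. It makes no claim about correlated bases or about measurements selected after earlier outcomes are seen. For adaptive bases the corresponding statement is false, since two shots per basis suffice [8]. Under our assumptions, adaptively chosen bases therefore have a superpolynomial time advantage over independent random bases when each basis is used twice.

Two questions remain. The first is whether the polylogarithmic gap can be closed, and whether there is a sharp threshold at $(1-o(1))n$ shots. The second is whether LPN at a higher noise rate suffices. Our proof needs $\gamma>1/2$ only to keep the noise of the quadratic equations in Lemma 3 small. Theorem 10 has no such restriction, and it would amplify any other proof of pseudorandomness for few shots that meets its hypotheses.

## References

[1] A. Montanaro. Learning stabilizer states by Bell sampling. arXiv:1707.04012.

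[2] S. Aaronson and D. Gottesman. Identifying stabilizer states. Talk, Perimeter Institute (2008).

[3] N.-H. Chia, C.-Y. Lai and H.-H. Lin. Efficient learning of $t$-doped stabilizer states with single-copy measurements. Quantum 8, 1250 (2024).

[4] S. Grewal, V. Iyer, W. Kretschmer and D. Liang. Efficient learning of quantum states prepared with few non-Clifford gates II: Single-copy measurements. arXiv:2308.07175.

[5] G. Cho and D. Kim. Single-copy stabilizer learning: average case and worst case. arXiv:2604.24099.

[6] M. Hinsche and J. Helsen. Single-copy stabilizer testing. STOC 2025.

[7] H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. Nature Physics 16, 1050 (2020).

[8] L. Bittel, J. Eisert, W. Gong, A. A. Mele and L. Schatzki. Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements. arXiv:2610.02031.

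[9] S. Arunachalam, S. Bravyi, A. Dutt and T. J. Yoder. Optimal algorithms for learning quantum phase states. TQC 2023.

[10] S. Arunachalam and L. Schatzki. Optimal stabilizer testing and learning with limited quantum memory. arXiv:2607.02444.

[11] A. Gollakota and D. Liang. On the hardness of PAC-learning stabilizer states with noise. Quantum 6, 640 (2022).

[12] M. Hinsche et al. One $T$ gate makes distribution learning hard. Physical Review Letters 130, 240602 (2023).

[13] A. Nietner. Unifying (quantum) statistical and parametrized (quantum) algorithms. arXiv:2310.17716.

[14] P. Niroula et al. Digital signatures with classical shadows on near-term quantum computers. arXiv:2602.04859.

[15] B. Applebaum, D. Cash, C. Peikert and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO 2009.

[16] N. Golowich, A. Moitra and D. Rohatgi. On learning parities with dependent noise. arXiv:2404.11325.

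[17] S. Arora and R. Ge. New algorithms for learning in presence of errors. ICALP 2011.

[18] M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.

[19] Y. Ishai and E. Kushilevitz. Randomizing polynomials: A new representation with applications to round-efficient secure computation. FOCS 2000.

[20] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. IEEE Transactions on Information Theory 10, 363 (1964).

[21] Y. Dodis, Y. T. Kalai and S. Lovett. On cryptography with auxiliary input. STOC 2009.

[22] S. Aaronson and D. Gottesman. Improved simulation of stabilizer circuits. Physical Review A 70, 052328 (2004).

[23] S. Bravyi and D. Maslov. Hadamard-free circuits expose the structure of the Clifford group. IEEE Transactions on Information Theory 67, 4546 (2021).

[24] Z. Brakerski, A. Lombardi, G. Segev and V. Vaikuntanathan. Anonymous IBE, leakage resilience and circular security from new assumptions. EUROCRYPT 2018.

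[25] J. Dehaene and B. De Moor. Clifford group, stabilizer states, and linear and quadratic operations over GF(2). Physical Review A 68, 042318 (2003).

[26] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland (1977).

[27] S. Chen, J. Cotler, H.-Y. Huang and J. Li. Exponential separations between learning with and without quantum memory. FOCS 2021.
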